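# Left-Deep Join Ordering with Cross Products Is Strongly NP-Complete for Chain Queries under Hash-Join Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluet and Moerkotte proved that finding an optimal left-deep processing tree with cross products is NP-complete for star queries, and asked about chain queries. To our knowledge, no hardness result has been known for left-deep trees on chains.

We prove that the chain problem is strongly NP-complete for the textbook hash-join cost function, which charges a join for its outer input and a cross product for its output. The same holds for the sum of the intermediate result sizes, $C_{out}$, once cross products carry any fixed positive relative surcharge. In neither case is there a fully polynomial approximation scheme, unless P = NP.

Two further variants are NP-hard to approximate on chains within $2^{(\log \mathrm{OPT})^{1-\delta}}$, for every fixed $0<\delta<1$. One combines hash joins with nested loops. The other uses $C_{out}$ and permits cross products only with small relations. In contrast, star queries have a fully polynomial approximation scheme in all these settings. Our hardness results do not cover plain $C_{out}$ with unrestricted cross products.

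## 1 Introduction

Chains are usually regarded as the easiest query graphs for a join optimizer. Without cross products, dynamic programming examines quadratically many left-deep alternatives for a chain, but exponentially many for a star [11]. If the cost function has the adjacent sequence interchange (ASI) property [9], all tree queries can be optimized in polynomial time, again without cross products [5, 6].

Cross products can make a plan cheaper [11], but they also make it harder to find. Cluet and Moerkotte [2] showed that, with cross products, star queries are NP-complete for $C_{out}$. The first open question of their paper concerns chains. Scheufele and Moerkotte [13] gave two algorithms for chains under $C_{out}$. One was proved correct but not polynomial, and the other polynomial but not correct (see also [8]).

Later lower bounds concern other shapes of queries or plans. Bushy trees with cross products are NP-hard [13], although pure products have a fully polynomial approximation scheme (FPTAS) [12]. Chatterji et al. [1] proved that join ordering is NP-hard to approximate within $2^{(\log \mathrm{OPT})^{1-\delta}}$, using cyclic query graphs and their own cost models.

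The question about chains depends on what a cross product costs. Under $C_{out}$, it is priced like a join of selectivity one. A hash join, however, needs a predicate to hash on. The customary remedy is to charge a cross product for its output [8, 10]. We show that this difference in price makes chains hard.

1. Let a join cost $\alpha$ per outer tuple plus $\gamma$ per output tuple, and let a cross product cost $\lambda$ per output tuple. For all fixed rationals $\alpha,\gamma\ge0$ and $\lambda>\gamma$ with $\alpha+\gamma>0$, the chain problem is strongly NP-complete and has no FPTAS unless P = NP (Theorem 8). This includes the hash-join cost function.
2. The inapproximability factor of [1] is reached on chains in two settings (Theorem 9). In the first, equality predicates are evaluated by hash joins and everything else by nested loops. In the second, the cost is $C_{out}$ and only relations of size at most a fixed $\kappa\ge1$ may be added by a cross product.
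3. Star queries have an FPTAS in all these settings, and also for plain $C_{out}$ (Theorem 11).

Thus, in the settings of the first two results, chains are harder to approximate than stars, unless P = NP. The reductions do not rely on vanishing intermediate results: every subquery of every hard instance has size at least one.

Section 2 introduces the cost functions and an auxiliary assignment problem. Section 3 contains the lower bounds for chains, and Section 4 the approximation scheme for stars. Section 5 lists the remaining questions.

## 2 Preliminaries and First Results

### 2.1 The Join-Ordering Problem

We use the model of [2]. There are $n$ relations, each with a positive integer size $|R|$. They are the nodes of a query graph, whose edges carry rational selectivities strictly between 0 and 1. The *size* $|S|$ of a set $S$ of relations, or *subquery*, is the product of the sizes of its members and the selectivities of the edges inside it. This estimate need not be an integer. We put $|\emptyset|=1$.

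A *plan* is a sequence of all relations. Each relation $R$ but the first gives rise to a *step*, which adds $R$ to the set $S$ of its predecessors. The step is a *join* if $R$ has a neighbor in $S$, and a *cross product* otherwise. The cost of a plan is the sum of the costs of its steps, and OPT is the least cost of a plan.

The decision problem *LD-X-Chain* asks, for a query graph that is a path, whether OPT is at most a given rational bound. Strong NP-completeness means that the problem is NP-complete even if all sizes, numerators and denominators in the input are bounded by a polynomial in $n$.

### 2.2 Cost Functions and the ASI Property

**Definition 1.** We consider three ways to price the step that adds $R$ to $S$.

- The *linear* function $C_{\alpha,\gamma,\lambda}$ has fixed rational parameters $\alpha,\gamma\ge0$ and $\lambda>0$, with $\alpha+\gamma>0$. A join costs $\alpha|S|+\gamma|S\cup\{R\}|$. A cross product costs $\lambda|S||R|$.
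- For $C_{mix}$, some edges are marked as equality predicates. The step costs $1.2|S|$ if an equality edge connects $R$ to $S$. Otherwise it is a nested loop and costs $|S||R|$.
- For $C_{out}^{\le\kappa}$, with a fixed integer $\kappa\ge1$, the step costs $|S\cup\{R\}|$. It may be a cross product only if $|R|\le\kappa$.

The hash-join cost function is $C_{1.2,\,0,\,1}$, and $C_{out}$ is $C_{0,1,1}$. The two formulas in $C_{mix}$ are the hash loop and nested loop formulas of [2].

Suppose that the query is a tree, the first relation is fixed, and cross products are excluded. In all three cases, adding $R$ then costs $g_R|S|$ for a number $g_R>0$ independent of $S$. This is the form treated in [2, Sect. 2.4], which gives the following.

**Observation 2.** *Without cross products, the functions of Definition 1 have the ASI property on tree queries and can be optimized there in polynomial time.*

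### 2.3 The Exact Load Problem

All our reductions start from the same problem.

**Definition 3.** An instance of *Exact Load* is a simple bipartite graph on the vertices $1,\dots,r$, none of them isolated. Its $m$ edges have the form $e=(i,k)$ with $i\le r_0<k$. Each edge has a weight $b_e\in\{1,3\}$, each vertex has an integer demand $d_h\ge0$, and $\sum_h d_h=\sum_e b_e$.

An *assignment* gives every edge to one of its endpoints. The *load* $\ell_h$ is the total weight given to $h$. The question is whether some assignment is *exact*, that is, has $\ell=d$.

Reductions of the following kind are standard in load balancing [3, 7].

**Lemma 4.** *Exact Load is NP-complete.*

*Proof.* Membership in NP is clear. Take an instance of three-dimensional matching [4] with $3q$ elements and $r_0$ triples, in which every element occurs in a triple. Create a vertex of demand 3 for each triple, a vertex of demand 1 for each element, and a sink of demand $3(r_0-q)$. Connect each triple to its elements by edges of weight 1, and to the sink by an edge of weight 3.

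In an exact assignment, a triple receives either its heavy edge or its three light edges. The triples that receive their heavy edge cover every element exactly once. Conversely, a perfect matching yields an exact assignment in this way. ∎

The problem can also be expressed by deadlines. Put
$$p_{e,h}:=h\,b_e,\qquad D_h:=\sum_{g\le h}g\,d_g .$$
Regard an edge $e$ assigned to $h$ as a task of length $p_{e,h}$ with deadline $D_h$. The tasks run one after another, starting at time 0.

**Lemma 5.** *The tasks of an assignment can be ordered to meet all deadlines if and only if the assignment is exact.*

*Proof.* If the assignment is exact, order the tasks by $h$. Conversely, if all deadlines are met, then $E_h:=\sum_{g\le h}g(\ell_g-d_g)\le0$ for every $h$. Summation by parts gives
$$0=\sum_h(\ell_h-d_h)=\frac{E_r}{r}+\sum_{h<r}\Bigl(\frac1h-\frac1{h+1}\Bigr)E_h .$$
So every $E_h$ vanishes, and $\ell=d$. ∎

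## 3 Chain Queries

### 3.1 Linear Cost Functions

Fix $C=C_{\alpha,\gamma,\lambda}$ with $\lambda>\gamma$. After scaling, we may assume $\alpha+\lambda=1$. Then $\sigma:=\alpha+\gamma$ satisfies $0<\sigma<1$.

Each edge of an Exact Load instance will become a piece of the chain with a small relation $u$ in its middle. Adding $u$ early turns two expensive cross products into joins, but slightly enlarges the subsequent intermediate results. We balance these two effects. What remains is the interaction between the pieces, which measures the distance between loads and demands.

**Parameters.** Fix rationals $1<\theta_0<\theta_1$ with $\theta_1^2<2$ and $\sigma\theta_1<1$, and let $\omega:=\lceil8/\sigma\rceil$. Put $\Delta:=1/(c_0r)$ for an integer constant $c_0$, and define
$$\varphi_h:=\begin{cases}\frac12+h\Delta & h\le r_0,\\[2pt] \frac{\sigma(2+\theta_0+\theta_1)}8+h\Delta & h>r_0,\end{cases}\qquad \psi_h:=1-\varphi_h .$$
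For an edge $e=(i,k)$, let
$$\theta_e:=\frac{2\varphi_k}{\sigma\varphi_i}-1 .$$
We have $\sigma(2+\theta_0+\theta_1)/8<1/2$, and $\theta_e$ tends to $(\theta_0+\theta_1)/2$ as $c_0$ grows, uniformly in the instance. Hence we can fix $c_0$ so that

- the $\psi_h$ lie in $[\Delta,1)$ and differ pairwise by at least $\Delta$, and
- every edge $e=(i,k)$ has $\psi_i<\psi_k$ and $\theta_0\le\theta_e\le\theta_1$.

Let $L$ be a multiple of $4c_0r$, and put $W:=L^3$ and $H:=L^4$. In this subsection, $O(\cdot)$ hides factors that are bounded by a polynomial in $r$ and independent of $L$. We take $L$ to be a sufficiently large polynomial in $r$.

For $e=(i,k)$, define
$$N_e:=\frac{Lb_e\varphi_i}{2},\qquad t_e:=1+\frac{b_e\psi_i}{2L^2}.$$
We omit the index $e$ when it is clear. The number $N$ is an integer, and
$$N\ge \frac{Lb}{4},\qquad N+W(t-1)=\frac{Lb}{2},\qquad \sigma(1+\theta)N=Lb\varphi_k. \tag{1}$$

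**The chain.** The *module* $M_e$ is the path
$$x'-v'-u-v-x$$
with sizes $H,N,2,N,H$. From left to right, its selectivities are
$$\frac{t}{NH},\qquad \frac{\tau}{\theta},\qquad \frac{\theta}{2},\qquad \frac{t}{NH},$$
where $\tau=\tau_e\in(1,\theta_0)$ is specified below. The whole query is
$$y-y'-M_1-\cdots-M_m-z'-z ,$$
with $|y|=|z|=W$ and $|y'|=|z'|=H$. The edge $yy'$ has selectivity $1/(WH)$, and $z'z$ has selectivity $\omega/(WH)$.

The modules and the sets $\{y,y'\}$ and $\{z,z'\}$ are the *components*. The $m+1$ edges between components are the *links*. For now, links have selectivity 1, although they count as edges. We remove this exception in the proof of Theorem 8.

We call $(v,x)$, $(v',x')$, $(y,y')$ and $(z,z')$ *pairs*. The first member of a pair is its *owner* and the second its *guard*. A pair is *open* if only its owner is present. Both ends of every link are guards.

The size of a subquery is a product of the following factors, all at least 1.

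- A pair with one member present contributes the size of that member.
- A complete pair contributes $t$ in a module, 1 for $(y,y')$, and $\omega$ for $(z,z')$.
- A relation $u$ contributes $2$ if neither $v$ nor $v'$ is present, $\theta$ if only $v$ is, $2\tau/\theta$ if only $v'$ is, and $\tau$ if both are.

**Blocks.** The *local cost* of a step in a module is its cost when all other components are ignored. The first step in the module counts as a cross product with the empty set.

The sequences $vx$ and $v'x'$ are the *short blocks* of the module. Taken alone, each has local cost $N+\gamma t$ and size $t$.

The sequence $uvxv'x'$ is the *long block*. Its prefixes have sizes $2,\ \theta N,\ \theta t,\ \tau tN,\ \tau t^2$. Its local cost is therefore
$$c(\tau):=2+\sigma(\theta N+\theta t+\tau tN)+\gamma\tau t^2 .$$

To choose $\tau$, put
$$\pi_h:=\sum_g\min(\psi_g,\psi_h)\,d_g,\qquad \xi_e:=b(\pi_i-\pi_k)+\frac{b^2(2\psi_k-\psi_i)}4,\qquad V_e:=Lb+2\gamma+\omega\sigma .$$
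Let $\tau$ be the solution of
$$c(\tau)+W(\tau t^2-1)=V_e+\xi_e/L. \tag{2}$$
The left side is affine in $\tau$, with slope at least $W$. By (1), it equals $Lb+O(1)$ when $\tau t^2=1+b\psi_k/L^2$. Hence the solution satisfies
$$\tau t^2=1+\frac{b\psi_k}{L^2}+O(L^{-3}). \tag{3}$$
It follows that $\tau=1+b(\psi_k-\psi_i)/L^2+O(L^{-3})$, so $1<\tau<\theta_0$ as required.

An assignment selects blocks as follows.

- If $e=(i,k)$ is given to $i$, select both short blocks of $M_e$. Each has *class* $i$ and *weight* $b/2$. The relation $u$ is *deferred*.
- If $e$ is given to $k$, select the long block. It has class $k$ and weight $b$.

A *regular plan* for the assignment consists of $yy'$, then the selected blocks in some order, then $zz'$, and finally the deferred relations.

For vectors indexed by the vertices, write $\langle a,a'\rangle:=\sum_{g,h}\min(\psi_g,\psi_h)\,a_ga'_h$. Define
$$K:=(1+\alpha)W+\gamma+\gamma\omega+\sum_eV_e,\qquad K':=\sum_{e=(i,k)}\Bigl(b_e\pi_i-\frac{b_e^2\psi_i}4\Bigr)-\frac{\langle d,d\rangle}2 .$$

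**Lemma 6.** *The cheapest regular plan for an assignment with loads $\ell$ costs*
$$K+\frac1L\Bigl(K'+\frac12\langle\ell-d,\ell-d\rangle\Bigr)+O(L^{-2}).$$

*Proof.* Let the $j$-th block have local cost $c_j$ and size $T_j$ when taken alone, and let it have weight $w_j$ and class $h_j$. Put $P_j:=T_1\cdots T_j$, and let $P$ be the product of all $T_j$. By (3) and the definition of $t$,
$$T_j=1+w_j\psi_{h_j}/L^2+O(L^{-3}).$$

The part $yy'$ costs $\alpha W+\gamma$, the blocks cost $\sum_jc_jP_{j-1}$, and $zz'$ costs $(W+\gamma\omega)P$. Each deferred relation costs $\omega\sigma+O(L^{-2})$. With $a_j:=c_j+W(T_j-1)$, telescoping gives
$$\sum_jc_jP_{j-1}+WP=W+\sum_ja_jP_{j-1}.$$

By (1), a short block has $a_j=Lb/2+\gamma$. By (2), a long block has $a_j=V_e+\xi_e/L$. In both cases $a_j=Lw_j+O(1)$. Expanding $P_{j-1}$ shows that the plan costs
$$K+\frac1L\Bigl(\sum_{j'<j}w_{j'}w_j\psi_{h_{j'}}+\sum_{e\text{ long}}\xi_e\Bigr)+O(L^{-2}). \tag{4}$$

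The first sum is smallest when the blocks are sorted by $\psi_{h_j}$. It then equals
$$\frac12\langle\ell,\ell\rangle-\frac12\sum_jw_j^2\psi_{h_j}
=\frac12\langle\ell-d,\ell-d\rangle-\frac12\langle d,d\rangle+\sum_j\Bigl(w_j\pi_{h_j}-\frac{w_j^2\psi_{h_j}}2\Bigr).$$
An edge given to $i$ contributes $b\pi_i-b^2\psi_i/4$ to the last sum. An edge given to $k$ contributes $b\pi_k-b^2\psi_k/2$, which becomes the same amount once $\xi_e$ is added. ∎

Expression (4) is a weighted completion time objective with selectable processing times, of the type studied in [15]. Writing such objectives as convex quadratic forms is a known device [14].

We must still show that no other plan beats the regular ones.

**Lemma 7.** *Some optimal plan is regular.*

*Proof.* Put $\mu:=\min(\sigma,\lambda)>0$. We use three consequences of Definition 1, which also hold for local costs.

- **(F1)** A step whose input and output have size at least $X$ costs at least $\mu X$.
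- **(F2)** If one step produces $S$ and the next one extends it, the two together cost at least $\mu|S|$.
- **(F3)** Suppose that a pair is opened by one step and closed by another, and that all sizes are at least $X$ while it is open. These two steps cost at least $\sigma X$. They cost at least $X$ if the first is a cross product.

Let $s$ be an optimal plan. Lemma 6 gives
$$C(s)\le K+O(1/L)=(1+\alpha)W+O(L). \tag{5}$$

*Owners precede guards.* The whole query has size $O(1)$. So, by (F2) and (5), every prefix with at least two relations has size below $H$. If a guard precedes its owner, the two must therefore occupy the first two positions. Exchanging them does not increase the cost.

We may thus assume that every guard follows its owner and enters by a join. Since only guards meet links, the links do not affect which steps are cross products.

*The outer pairs.* Each of $y$ and $z$ either comes first or enters by a cross product. Its pair costs at least $\alpha W$ in the first case and at least $W$ in the second. Since $\alpha<1$, inequality (5) forces one of them to come first.

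The two pairs together cost at least $(1+\alpha)W$. By (F1), a module step made while one of them is open would add at least $\mu W$, contradicting (5). They are not open simultaneously either, since $W^2>H$. So each pair occupies consecutive positions.

If $z$ came first, the steps $yy'$ would cost at least $\omega W\ge2W$. Hence
$$s=y\,y'\,s'\,z\,z'\,s''$$
for some sequences $s'$ and $s''$ of module relations.

*The order within a module.* Let $S_e$ be the part of $M_e$ in $s'$. Define
$$U_e:=(\text{local cost of its steps in }s')+\omega\,(\text{local cost of its steps in }s'')+W(|S_e|-1).$$
The true cost of a module step is its local cost times the sizes of the parts of the other components already present. This multiplier is at least 1 in $s'$ and at least $\omega$ in $s''$. Moreover, $zz'$ costs
$$(W+\gamma\omega)\prod_e|S_e|\ \ge\ W+\gamma\omega+W\sum_e(|S_e|-1).$$
Therefore
$$C(s)\ge K+\sum_e(U_e-V_e). \tag{6}$$

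Call $M_e$ *good* if its subsequence in $s'$ is the long block, or is one short block followed by the other. In the first case, $U_e=V_e+\xi_e/L$. In the second,
$$U_e=(1+t)\bigl(N+\gamma t+W(t-1)\bigr)+\omega t^2(\alpha+\gamma\tau)=V_e+O(1/L).$$
A module that is not good falls under one of four cases.

(a) *Some pair is not contained in $s'$.* If its owner is in $s'$, then $|S_e|\ge N$ and $U_e\ge W$. Otherwise (F3) gives $U_e\ge\omega\sigma N\ge2Lb$.

(b) *Both pairs are open at the same time.* Then $U_e\ge\mu N^2$ by (F2).

In the remaining cases, both pairs lie in $s'$, and one closes before the other opens. As the module is not good, $u$ also lies in $s'$. By (1) and (3),
$$W(|S_e|-1)=Lb\psi_k+O(1)=V_e-\sigma(1+\theta)N+O(1).$$

(c) *The module does not begin with $u$.* Then its first pair is opened by a cross product. By (F3), the two pairs cost at least $(1+\sigma)N$. Hence $U_e-V_e\ge(1-\sigma\theta_1)N-O(1)$.

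(d) *The order is $uv'x'vx$.* By (F3), the two pairs cost at least $\sigma(2/\theta+1)N$. Hence $U_e-V_e\ge\sigma(2/\theta_1-\theta_1)N-O(1)$.

In all four cases, $U_e\ge V_e+1$ for our large $L$. By (5) and (6), every module is good.

*Blocks are not interrupted.* Every nonempty proper prefix of a block has size at least $\theta_0$. A step of another module made inside a block therefore costs at least $\theta_0$ times its local cost. That local cost is at least $\mu$ by (F1). Such a step adds at least the positive constant $(\theta_0-1)\mu$ to the lower bound (6), contradicting (5). So $s$ is regular. ∎

**Theorem 8.** *For every linear cost function $C_{\alpha,\gamma,\lambda}$ with $\lambda>\gamma$, LD-X-Chain is strongly NP-complete, and the optimization problem has no FPTAS unless P = NP. Both statements hold even if every subquery has size at least one.*

*Proof.* The cost of a plan can be computed exactly in polynomial time, so the problem is in NP.

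For every vector $a$,
$$\langle a,a\rangle=\int_0^1\Bigl(\sum_{h:\ \psi_h>\zeta}a_h\Bigr)^2d\zeta .$$
Let $a$ be a nonzero integer vector, and choose $h$ with $a_h\ne0$ and $\psi_h$ largest. On $(\psi_h-\Delta,\psi_h)$, the integrand is $a_h^2\ge1$. Hence $\langle a,a\rangle\ge\Delta$. Lemmas 6 and 7 now give
$$\begin{aligned}
\mathrm{OPT}&\le K+K'/L+O(L^{-2})&&\text{if an exact assignment exists,}\\
\mathrm{OPT}&\ge K+(K'+\Delta/2)/L-O(L^{-2})&&\text{otherwise.}
\end{aligned}$$

Next, give every link the selectivity $1-L^{-6}$. This multiplies the cost of each plan by a factor between $1-(m+1)L^{-6}$ and 1. So OPT changes by $O(L^{-3})$, and both bounds remain valid.

All sizes remain at least one. Indeed, each link inside a subquery can be charged to the pair at its right end, which contributes a factor of at least $1+\Delta/(2L^2)$.

The bound $K+(K'+\Delta/4)/L$ separates the two cases. This bound and all sizes and selectivities have polynomially bounded numerators and denominators. For $\tau_e$, this holds because (2) is a linear equation built from a constant number of such rationals. Strong NP-hardness follows from Lemma 4.

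Finally, $\mathrm{OPT}=O(L^3)$, so the relative gap between the two cases is at least an inverse polynomial. An FPTAS would distinguish them in polynomial time. ∎

### 3.2 Inapproximability

For the other two cost functions of Definition 1, the gap can be made much larger.

**Theorem 9.** *Fix $0<\delta<1$. For $C_{mix}$, and for $C_{out}^{\le\kappa}$ with any fixed $\kappa\ge1$, it is NP-hard to approximate the optimal plan of a chain query within the factor $2^{(\log_2\mathrm{OPT})^{1-\delta}}$. This holds even if every subquery has size at least one.*

*Proof.* We use the tasks of Lemma 5. Put
$$B:=2r\sum_eb_e,\qquad \beta_{e,h}:=B-D_h+p_{e,h}.$$
Then $B>D_r$ and $B\ge\sum_{e=(i,k)}(p_{e,i}+p_{e,k})$. A task started at time $T$ meets its deadline exactly when
$$T+\beta_{e,h}\le B. \tag{7}$$

For each of the two cost functions and any integer $Q\ge2$, we construct a chain with the following properties, where $c$ is a constant.

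- **(A)** An exact assignment yields a plan of cost at most $c^nQ^B$.
- **(B)** A plan of cost below $Q^{B+1}$ yields an exact assignment.

Every size and selectivity will be written as a constant times a power of $Q$. The *level* of a subquery is the sum of the exponents of $Q$ in the product that defines its size.

*The function $C_{out}^{\le\kappa}$.* For $e=(i,k)$, let $M_e$ be the path $v_{e,i}-w_e-v_{e,k}$. Put $|w_e|=\kappa+1$ and $|v_{e,h}|=2Q^{\beta_{e,h}}$, and give the edge $v_{e,h}w_e$ the selectivity $Q^{D_h-B}$. The query is
$$y-y'-u_0-M_1-u_1-\cdots-M_m-u_m .$$
Here $|y|=\kappa+1$, $|y'|=2Q^{B+1}$, and $yy'$ has selectivity $Q^{-B-1}$. Every $u_j$ has size 1, and its edges have selectivity $1/2$.

A relation $v_{e,h}$ contributes $\beta_{e,h}$ to the level while $w_e$ is absent, and $p_{e,h}$ once $w_e$ is present. Likewise, $y'$ contributes $B+1$ without $y$, and 0 with it. Each factor $1/2$ is offset by a factor 2 in the size of an endpoint of its edge. Hence all levels are nonnegative, and a subquery of level $l$ has size between $Q^l$ and $(\kappa+1)^nQ^l$.

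For (A), start with $y,y',u_0,\dots,u_m$. Go through the tasks in a feasible order, and append $v_{e,h}w_e$ for an edge $e$ assigned to $h$. Then append the remaining relations. Only relations $u_j$ enter by cross products. By (7) and the choice of $B$, every prefix has level at most $B$.

For (B), every prefix with at least two relations has level at most $B$. The plan must begin with $y$ or $y'$. Otherwise $y$, which is too large for a cross product, would follow $y'$, and the prefix ending in $y'$ would have level above $B$.

Thus every $w_e$ enters by a join, so some $v_{e,h}$ precedes it. Assign $e$ to such an $h$, and order the tasks as the $w_e$ appear. If the task of $e$ starts at $T$, the prefix just before $w_e$ has level at least $T+\beta_{e,h}$. So (7) holds, and Lemma 5 applies.

*The function $C_{mix}$.* For $e=(i,k)$, take a path $u_e-v_e-w_e$ with
$$|u_e|=4Q^{p_{e,k}-p_{e,i}},\qquad |v_e|=Q^{D_k-D_i},\qquad |w_e|=Q^{B-D_k+p_{e,i}}.$$
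The edge $u_ev_e$ has selectivity $1/2$, and $v_ew_e$ has selectivity $Q^{D_i-B}$. Concatenate these paths by edges of selectivity $1/2$. Only the edges $u_ev_e$ are equality predicates.

All levels are nonnegative, and a subquery of level $l$ has size between $Q^l$ and $4^nQ^l$. We have $|v_e||w_e|=Q^{\beta_{e,i}}$. The sets $\{u_e,w_e\}$, $\{v_e,w_e\}$ and $\{u_e,v_e,w_e\}$ have levels $\beta_{e,k}$, $p_{e,i}$ and $p_{e,k}$, respectively.

For (A), go through the tasks in a feasible order. Append $v_ew_e$ if $e$ is assigned to $i$, and $u_ew_ev_e$ if it is assigned to $k$. Then append the remaining $u_e$. By (7) and the choice of $B$, every step costs at most $4^{n+1}Q^B$.

For (B), consider for each $e$ the step that adds the later of $v_e$ and $w_e$. Assign $e$ to $h=k$ if $u_e$ is already present, and to $h=i$ otherwise. From this step on, the path of $e$ contributes at least $p_{e,h}$ to the level. Order the tasks by these steps, and let the task of $e$ start at $T$.

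- If $h=i$, the step is a nested loop. It costs at least $Q^T|v_e||w_e|=Q^{T+\beta_{e,i}}$.
- If $h=k$, the step is either a hash join whose input contains $u_e$ and $w_e$, or a nested loop that adds $w_e$ to an input containing $u_e$. Either way it costs at least $Q^{T+\beta_{e,k}}$.

So (7) holds again, and the assignment is exact.

*The gap.* Both chains have $n\ge3m$ relations, so $B+1\le n^3$. Choose a constant integer $a\ge2$ with $(a+3)(1-\delta)<a$, and put $Q:=2^{n^a}$. The construction takes polynomial time.

Suppose that an exact assignment exists and that $n$ is large. Then $\log_2\mathrm{OPT}\le n^{a+3}$ by (A). An approximation within the stated factor costs at most
$$c^nQ^B\,2^{n^{(a+3)(1-\delta)}}<Q^{B+1}.$$
By (B), such an algorithm decides Exact Load. ∎

The proof for $C_{mix}$ relies on the fact that the hash loop formula charges only for the outer input, however many tuples match.

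## 4 Star Queries

We now show that Theorems 8 and 9 have no counterpart for stars as far as approximation is concerned. Let $R_0$ be the center, and write $n_j:=|R_j|$. For a satellite $R_j$ whose edge has selectivity $f_j$, put $\rho_j:=f_jn_j$. For a set $A$ of satellites, let $n(A)$ and $\rho(A)$ be the corresponding products.

Once the center is present, adding $R_j$ to $S$ costs $g_j|S|$ for a fixed $g_j>0$, and multiplies the size by $\rho_j$. By adjacent interchanges, the satellites after the center are best sorted by nondecreasing *rank* $(\rho_j-1)/g_j$. Those added by cross products are best sorted by size. For $C_{out}$, these two orders are given in [2, Lemma 8].

Our algorithm scans the satellites by rank, so it needs a short summary of the order by size. Let $A$ contain $\nu(A)$ relations of size one, and let $a_1\ge\dots\ge a_h\ge2$ be its other sizes. In increasing order of size, the prefix products of $A$ add up to
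$$G(A)=\nu(A)+n(A)\sum_{j=0}^{h-1}\frac1{a_1\cdots a_j}.$$

Let $0<\varepsilon\le1$ and $J:=\lceil1/\varepsilon\rceil$. Obtain $\widetilde G(A)$ from $G(A)$ by dropping the terms with $a_1\cdots a_j>J$. The *signature* of $A$ is the shortest prefix of $(a_1,\dots,a_h)$ with product above $J$, or the whole sequence if there is no such prefix. An entry above $J$ is recorded as $J+1$.

**Lemma 10.** *There are at most $(J+1)J^2$ signatures. The signature of $A\cup\{R_j\}$ is determined by $n_j$ and the signature of $A$. The signature determines the coefficient of $n(A)$ in $\widetilde G(A)$, and*
$$\widetilde G(A)\le G(A)\le(1+2\varepsilon)\,\widetilde G(A).$$

*Proof.* For $X\ge1$, at most $X^2$ sequences of integers greater than one have product at most $X$. For $X<2$, only the empty sequence qualifies. For $X\ge2$, induction gives the bound $1+\sum_{a\ge2}(X/a)^2\le X^2$. A signature is such a sequence for $X=J$, followed by at most one entry from $\{2,\dots,J+1\}$. This proves the count.

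If $n_j=1$, the signature does not change. Otherwise, insert $\min(n_j,J+1)$ at its sorted position and cut off the sequence again. Entries discarded earlier are never needed, because an insertion cannot decrease a prefix product.

The retained terms are those whose index $j$ is less than the length of the signature. The dropped terms start below $1/J$ and at least halve each time, so their sum is at most $2\varepsilon$. If any term is dropped, the retained ones include the term 1. ∎

**Theorem 11.** *For every cost function of Definition 1, including $C_{out}$, left-deep join ordering with cross products has an FPTAS on star queries.*

*Proof.* The best plan starting with $R_0$ is found by sorting. For the other plans, try every satellite as the first relation, and call it $R_1$. Let $A$ be the set of satellites between $R_1$ and $R_0$, and let $\bar A$ be the set of those after $R_0$. With both parts optimally ordered, the cost is
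$$\lambda n_1G(A)+\alpha' n_1n(A)+n_0\rho_1\rho(A)\bigl(\gamma+F(\bar A)\bigr). \tag{8}$$
Here $F(\bar A)$ is the sum, over $R_j\in\bar A$, of $g_j$ times the product of the $\rho$-values of its predecessors in $\bar A$. The coefficients are as follows.

- For a linear function, $\alpha'=\alpha$.
- For $C_{out}^{\le\kappa}$, we have $(\alpha',\gamma,\lambda)=(0,1,1)$, and $A$ may contain only relations of size at most $\kappa$.
- For $C_{mix}$, we have $\gamma=0$ and $\lambda=1$. Further, $\alpha'=1.2$ if some member of $A\cup\{R_1\}$ has an equality edge, and $\alpha'=n_0$ otherwise.

Scan the satellites other than $R_1$ by rank, and put each into $A$ or $\bar A$ in all permitted ways. The *label* of a partial solution consists of the signature of $A$, the number $\nu(A)$ and, for $C_{mix}$, a bit recording whether $A\cup\{R_1\}$ has an equality edge. Its *vector* is
$$\bigl(n(A),\ \rho(A),\ \rho(\bar A),\ F(\bar A)\bigr).$$
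For each decision, the new label is determined by the old one. The vector changes by a linear map with nonnegative coefficients.

We apply the usual trimming of the state space [16]. Divide the positive numbers into intervals at the powers of $1+\varepsilon/n$, and treat zero separately. After each satellite, keep one partial solution for each label and each quadruple of intervals. The logarithms of the nonzero coordinates are polynomially bounded in absolute value. By Lemma 10, the running time is therefore polynomial in the input length and $1/\varepsilon$.

By induction, every complete solution is represented by a retained one with the same label, whose coordinates are at most $(1+\varepsilon/n)^n\le e^\varepsilon$ times as large. With $\widetilde G$ in place of $G$, expression (8) is a polynomial of degree at most two in the coordinates. Its coefficients are nonnegative and determined by the label.

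Hence the best plan found costs at most $(1+2\varepsilon)e^{2\varepsilon}\,\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. ∎

## 5 Conclusion and Future Work

Left-deep join ordering with cross products is strongly NP-complete on chains for every linear cost function that charges more for an output tuple of a cross product than for an output tuple of a join. This answers the question about chains raised in [2] for the hash-join cost function. It also shows that, unless P = NP, no polynomial algorithm for chains with cross products can rest on the ASI property of the join costs alone. For stars, the NP-completeness theorem of [2] cannot be strengthened to exclude an FPTAS, since one exists.

Our reduction needs $\lambda>\gamma$. It says nothing about linear functions with $\lambda\le\gamma$, among which is plain $C_{out}$. Theorem 8 also leaves open whether the hash-join cost function admits an approximation scheme on chains whose running time is polynomial for each fixed $\varepsilon$.
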